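\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\rsd}{\mathit{RSD}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Random Serial Dictatorship: Faster Parametrized\\ Algorithms and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilities of \emph{random serial dictatorship} (RSD) are \#P-hard to compute. For an assignment instance of size $|R|$ with $m$ houses, Aziz and Mestre computed one probability in $O(|R|+m^{m^m})$ arithmetic operations. We compute all of them in $O(|R|+m^m)$ operations. Under the Strong Exponential Time Hypothesis (SETH) the exponent is optimal: for no $\eps>0$ can even one probability be computed in time $m^{(1-\eps)m}\poly(|R|)$. We also answer their open question by showing that the assignment problem is W[1]-hard for the number of agent types. In voting with $m$ alternatives, we lower the dependence on $m$ from doubly exponential to $2^m$, and show that the base $2$ is optimal under SETH.
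\end{abstract}

\section{Introduction}

Voting and assignment both ask how to turn conflicting preferences into one outcome, and in both a lottery is the usual way to treat the agents equally. \emph{Random serial dictatorship} (RSD) draws a uniformly random order of the agents and lets them choose one after another. In voting, each agent discards all but his favourites among the surviving alternatives. In assignment, each agent leaves with the best acceptable house that is still free.

Running the rule once is easy. When the lottery is read as a division of time, seats or other resources, however, one needs the probabilities themselves. Aziz, Brandt and Brill~\cite{ABB} proved that computing them is \#P-hard in both settings. Saban and Sethuraman~\cite{SS} proved this independently for assignment, where they also showed that deciding whether a probability is positive is NP-complete.

Aziz and Mestre~\cite{AM} began the parametrized study of the problem. Write $n$ for the number of agents, $m$ for the number of alternatives or houses, $|R|=nm$ for the size of the instance, and $T$ for the number of \emph{agent types}, that is, of distinct preferences. Their theorem for assignment computes one probability in time
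\begin{equation}\label{eq:old}
 O\Bigl(|R|+T\tbinom{m+T}{T}m^{T+1}\Bigr),
\end{equation}
from which they derive the bound $O(|R|+m^{m^m})$. For voting they obtain $O(|R|+mT2^T)$ and $O(|R|+m3^m2^{3^m})$. They ask whether assignment is fixed-parameter tractable in $T$ alone. We know of no later improvement of these bounds and no answer to the question.

The closest later work concerns picking sequences. Aziz, Walsh and Xia~\cite{AWX} study which allocations can arise from a given class of sequences. Flammini and Gilbert~\cite{FG} prove that manipulating a fixed sequence is W[1]-hard for the number of agents. In their problem one agent's preferences vary and the order is given, whereas in ours the preferences are given and the order varies.

\paragraph{Parametrized and fine-grained complexity}
A problem is \emph{fixed-parameter tractable} (FPT) in $k$ if it can be solved in time $f(k)\poly(|R|)$ for a computable $f$. A W[1]-hard problem is not FPT unless $\mathrm{FPT}=\mathrm{W[1]}$. Two standard hypotheses give finer bounds~\cite{book}. The \emph{Exponential Time Hypothesis} (ETH) says that for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. The \emph{Strong} ETH (SETH) says that for every $\eps>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\eps)\nu})$.

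All algorithms in this paper are deterministic. As in~\cite{AM}, upper bounds count arithmetic operations at unit cost. Our numbers have polynomially many bits, so counting bit operations adds only a factor $\poly(|R|)$, and all our lower bounds allow for such a factor.

\paragraph{Contributions}
Our main result computes the entire RSD assignment in time $O(|R|+m^m)$, with unacceptable houses allowed (Theorem~\ref{thm:houses}). This removes one level of exponentiation from the bound of~\cite{AM}. Even for one probability and complete preference lists, SETH rules out time $m^{(1-\eps)m}\poly(|R|)$ and ETH rules out $m^{o(m)}\poly(|R|)$ (Theorem~\ref{thm:houseslb}).

For few agent types, we replace the factor $m^{T+1}$ in \eqref{eq:old} by $\binom{m+T}{T}$ (Theorem~\ref{thm:types}). We then show that deciding whether a probability is positive is W[1]-hard for $T$, and that under ETH the exponent of $m$ cannot be $o(T)$ (Theorem~\ref{thm:typeslb}). This settles the question of Aziz and Mestre.

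In voting, a short recursion gives the probability of an alternative in time $O(2^m|R|)$ (Corollary~\ref{cor:voting}). Under SETH the base $2$ can be lowered neither here nor in the known $2^T$ bound (Theorem~\ref{thm:votinglb}).

\section{Voting Setting}

A voting instance has a set $N$ of $n$ agents, a set $A$ of $m$ alternatives, and a profile $R$ that gives each agent a weak order on $A$. RSD starts with $B=A$ and visits the agents in uniformly random order. Each agent replaces $B$ by the set of his most preferred elements of $B$. The winner is drawn uniformly from the final set, and $\rsd(R)(a)$ is the probability that it is $a$. Throughout the paper, $[k]=\{1,\dots,k\}$.

\begin{example}
Agents 1 and 2 have preferences $a\sim b\succ c$, agent 3 has $a\sim c\succ b$, and agent 4 has $b\succ a\sim c$. If agent 1 or 2 comes first, then $B=\{a,b\}$ and the earlier of agents 3 and 4 decides the winner. If agent 3 comes first, $a$ wins, and if agent 4 comes first, $a$ loses. Hence $\rsd(R)(a)=\frac24\cdot\frac12+\frac14=\frac12$.
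\end{example}

In the example, once $B=\{a,b\}$ we did not need to know who had already moved. This holds in general. Fix $a\in A$. Following~\cite{AM}, the \emph{signature} of an agent is the pair $(C,D)$, where $C$ contains the alternatives that he ties with $a$ and $D$ those that he prefers to $a$. Let $\mathcal S$ index the signatures that occur, and let $t_s$ agents have signature $(C_s,D_s)$. Theorem~1 of~\cite{AM} is the following bound with $|\mathcal S|$ in place of the minimum.

\begin{theorem}\label{thm:voting}
The probability $\rsd(R)(a)$ can be computed in time $O(|R|+m|\mathcal S|\,2^{\min\{m,|\mathcal S|\}})$.
\end{theorem}

\begin{proof}
For $B\subseteq A$ with $a\in B$, let $\mathcal S(B)=\{s: B\not\subseteq C_s\}$. These are the signatures of the agents who are not indifferent on $B$. Put $p(B)=1/|B|$ if $\mathcal S(B)=\emptyset$, and otherwise
\[
 p(B)=\frac{\sum_{s\in\mathcal S(B):\,D_s\cap B=\emptyset}\;t_s\,p(B\cap C_s)}{\sum_{s\in\mathcal S(B)}t_s}.
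\]
We claim that $p(B)$ is the probability that $a$ wins, conditional on any initial segment of the order that leaves the set $B$. This is clear if $\mathcal S(B)=\emptyset$. Otherwise, note that every agent in the segment is indifferent on $B$. So the agents with signatures in $\mathcal S(B)$ are all still to come, each is equally likely to be the first of them, and $B$ does not change until then. If the first has signature $s$, he discards $a$ when $D_s\cap B\ne\emptyset$, and otherwise leaves $B\cap C_s\subsetneq B$. The claim follows by induction on $|B|$.

Thus $\rsd(R)(a)=p(A)$. The signatures and their frequencies are found with a trie in time $O(|R|)$. Every set met in the recursion is an intersection of $A$ with some of the $C_s$, so there are at most $2^{\min\{m,|\mathcal S|\}}$ such sets. With the values stored in a trie, each takes time $O(m|\mathcal S|)$.
\end{proof}

\begin{corollary}\label{cor:voting}
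The probability $\rsd(R)(a)$ can be computed in time $O(2^m|R|)$, and also in time $O(|R|+m6^m)$.
\end{corollary}

\begin{proof}
Use $|\mathcal S|\le n$ and $|\mathcal S|\le 3^m$, respectively.
\end{proof}

For the lower bound we combine two published results. The first is due to Cygan et al.~\cite{CNF}. A \emph{hitting set} of a family $\mathcal F$ of subsets of $U$ is a subset of $U$ that meets every member of $\mathcal F$. Under SETH, for every $\eps\in(0,1)$ there is a $q$ such that the minimum size of a hitting set cannot be computed in time $O((2-\eps)^{|U|})$ when all members have size at most $q$. Such families have polynomial size, so time $(2-\eps)^{|U|}\poly(|U|+|\mathcal F|)$ is impossible for general families.

The second is the reduction in the proof of Theorem~2 of~\cite{ABB}. Preferences are \emph{dichotomous} if they have at most two indifference classes.

\begin{lemma}[Aziz, Brandt and Brill]\label{lem:abb}
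Let $E_1,\dots,E_p$ be subsets, not necessarily distinct, of a nonempty set $Y$. Let $x_j$ count the $j$-element sets $I\subseteq[p]$ with $\bigcup_{i\in I}E_i=Y$. All the $x_j$ can be computed in polynomial time from the values $\rsd(R)(a)$ of $p$ dichotomous profiles, each with $|Y|+1$ alternatives, at most $p+1$ types and at most $2p$ agents.
\end{lemma}

We recall the construction. The alternatives are $Y\cup\{a\}$. Agent $i\in[p]$ puts exactly $E_i$ in his lower class, and $\ell$ further agents put only $a$ there. Then $a$ wins exactly when the sets of the agents preceding all of these $\ell$ agents cover $Y$. Hence
\[
 (p+\ell)!\,\rsd(R)(a)=\ell\sum_{j=1}^p j!\,(p+\ell-j-1)!\,x_j .
\]
The equations for $\ell\in[p]$ determine the $x_j$, since the matrix $((u+v)!)_{0\le u,v<p}$ is nonsingular.

\begin{theorem}\label{thm:votinglb}
Assume SETH and let $\eps\in(0,1)$. Even for dichotomous preferences, $\rsd(R)(a)$ can be computed neither in time $(2-\eps)^T\poly(|R|)$ nor in time $(2-\eps)^m\poly(|R|)$.
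\end{theorem}

\begin{proof}
Let $(U,\mathcal F)$ be a hitting set instance with $U,\mathcal F\neq\emptyset$. For the parameter $T$, apply Lemma~\ref{lem:abb} with $Y=\mathcal F$ and one set $\{F\in\mathcal F:u\in F\}$ for each $u\in U$. Then $x_j$ counts the hitting sets of size $j$, and $T\le|U|+1$.

For the parameter $m$, take $Y=U$, so that $m=|U|+1$. Let the $E_i$ be the members of $\mathcal F$ together with $K=|\mathcal F|+1$ copies of each singleton. For $X\subseteq U$, the number of indices $i$ with $E_i\cap X=\emptyset$ is
\[
 \mu(X)=K(|U|-|X|)+|\{F\in\mathcal F:F\cap X=\emptyset\}|.
\]
Inclusion--exclusion over the uncovered elements gives
\[
 \sum_j x_j(z-1)^j=\sum_{X\subseteq U}(-1)^{|X|}z^{\mu(X)}.
\]
Since $K>|\mathcal F|$, the coefficient of $z^{K(|U|-t)}$ is $(-1)^t$ times the number of hitting sets of size $t$.

Either algorithm would therefore find the minimum size of a hitting set in time $(2-\eps)^{|U|}\poly(|U|+|\mathcal F|)$.
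\end{proof}

\section{Assignment Setting}

An assignment instance has a set $N$ of $n$ agents and a set $H$ of $m\le n$ houses. The profile $R$ gives each agent a strictly ordered \emph{list} of the houses that he accepts. A list is \emph{complete} if it contains all of $H$. The agents come in uniformly random order, and each takes the first free house on his list, if there is one. We call a turn in which a house is taken a \emph{pick}, and write $\rsd(R)(i)(h)$ for the probability that agent $i$ takes house $h$.

\begin{lemma}\label{lem:pick}
Condition on the agents and houses of the first $t-1$ picks. Call an agent \emph{eligible} if he made none of these picks and accepts a remaining house. If some agent is eligible, then pick $t$ is made by a uniformly random eligible agent. Otherwise there are no further picks.
\end{lemma}

\begin{proof}
Condition further on the whole initial segment of the order that ends with pick $t-1$ (the empty segment if $t=1$). An agent in this segment who made no pick accepts no remaining house. So all eligible agents lie in the rest of the order, which is uniformly random, and the first of them makes the next pick.
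\end{proof}

\begin{example}\label{ex:assign}
Agent 1 has the list $(a)$, and agents 2 and 3 have the list $(a,b)$. If agent 1 takes $a$, two agents are eligible for the second pick. If agent 2 takes $a$, only agent 3 is. Hence $\rsd(R)(3)(b)=\frac13\cdot\frac12+\frac13\cdot1=\frac12$.
\end{example}

Unlike in voting, then, it matters who made the earlier picks. Our main algorithm enumerates the order in which the houses disappear and sums over the agents algebraically.

We work in the algebra $\mathcal A_k=\mathbb Q[y_1,\dots,y_k]/(y_1^2,\dots,y_k^2)$. It has the basis $y^J=\prod_{j\in J}y_j$ for $J\subseteq[k]$, and $[y^J]F$ denotes the coefficient of $y^J$ in $F$. A product in $\mathcal A_k$ is a subset convolution, which takes $O(k^22^k)$ arithmetic operations by the algorithm of Bj\"orklund, Husfeldt, Kaski and Koivisto~\cite{BHKK}. We also use the fast zeta transform described there: given a function on the subsets of $[k]$, it computes for all $J$ the sum over the subsets (or supersets) of $J$ in $O(k2^k)$ operations.

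\begin{theorem}\label{thm:houses}
The probabilities $\rsd(R)(i)(h)$, for all $i\in N$ and $h\in H$, can be computed in total time $O(|R|+m!\,2^m\poly(m))$, and hence in time $O(|R|+m^m)$.
\end{theorem}

\begin{proof}
Consider the tree whose nodes are the sequences $\sigma=(h_1,\dots,h_k)$ of distinct houses with $0\le k<m$. The root is the empty sequence, and a child $\sigma x$ appends one house $x$. At the node $\sigma$, put $H_t=H\setminus\{h_1,\dots,h_{t-1}\}$ for $t\in[k+1]$.

\medskip\noindent\emph{Classifying the agents.}
The \emph{key} of agent $i$ at $\sigma$ is the pair $(L(i),\rho(i))$, where $L(i)$ is his list restricted to $H_{k+1}$ and
\[
 \rho(i)=\{t\in[k]: h_t\text{ is the first house of }H_t\text{ on the list of }i\}.
\]
Let $\ell(i)$ be the largest $t\in[k+1]$ such that $i$ accepts a house of $H_t$, or $0$ if there is none. Every $t\in\rho(i)$ satisfies $t\le\ell(i)$. If $L(i)$ is nonempty, then $\ell(i)=k+1$. Otherwise $\ell(i)=\max(\rho(i)\cup\{0\})$, because when $t=\ell(i)\in[k]$ the only house of $H_t$ that $i$ accepts is $h_t$. So the key determines $\ell(i)$.

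The key at $\sigma$ also determines the key at a child $\sigma x$: add $k+1$ to $\rho(i)$ if $x$ heads $L(i)$, and delete $x$ from $L(i)$. We count the agents with each key at the root in time $O(|R|)$, using a trie, and pass these counts down the tree. Depth $k$ has $m!/(m-k)!$ nodes, each with at most $3(m-k)!\,2^k$ possible keys. There are thus at most $3\,m!\,2^m$ pairs of a node and a key, and all the counts are found in time $m!\,2^m\poly(m)$.

\medskip\noindent\emph{The contribution of one node.}
Fix $\sigma$ and an agent $i$ with $\ell(i)=k+1$. Let $W_\sigma(i)$ be the probability that the first $k$ picks take $h_1,\dots,h_k$, in this order, and that $i$ makes pick $k+1$. The possible sequences of earlier pickers are the sequences $(a_1,\dots,a_k)$ of distinct agents other than $i$ with $j\in\rho(a_j)$ for all $j$. For such a sequence put
\[
 J_t=\{j\in[k]:\ell(a_j)\le t\},
\]
and note that $J_t\subseteq[t]$. Let $n_t$ be the number of agents $a\in N$ with $\ell(a)\ge t$. Exactly $t-1-|J_{t-1}|$ of these are among $a_1,\dots,a_{t-1}$, and the others are the agents eligible for pick $t$. By Lemma~\ref{lem:pick},
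\begin{equation}\label{eq:W}
 W_\sigma(i)=\sum_{(a_1,\dots,a_k)}\ \prod_{t=1}^{k+1}\frac1{n_t-(t-1)+|J_{t-1}|}.
\end{equation}
Every denominator is positive, since $i$ is eligible.

We evaluate this sum in $\mathcal A_k$. For $a\in N$ and $t\in[k+1]$ define
\[
 g_a=1+\sum_{j\in\rho(a)}y_j,\qquad G_t=\prod_{a:\,\ell(a)=t}g_a .
\]
Let $\Delta_t$ be the linear map that divides $y^J$ by $n_t-(t-1)+|J|$ if this number is positive, and sends $y^J$ to $0$ otherwise. Put
\begin{equation}\label{eq:F}
 F_0=1,\qquad F_t=G_t\cdot\Delta_t(F_{t-1})\quad(t\in[k+1]).
\end{equation}
None of this depends on $i$. The element $g_i$ is invertible and is a factor of $G_{k+1}$, so $g_i^{-1}F_{k+1}$ is the result of \eqref{eq:F} with that factor left out.

Expand this expression by choosing one summand from each remaining factor $g_a$. Since $y_j^2=0$, a choice yields the monomial $y^{[k]}$ exactly when each $y_j$ is chosen from one agent $a_j$. These choices correspond to the sequences in \eqref{eq:W}. At the moment when $\Delta_t$ is applied, the monomial built so far is $y^{J_{t-1}}$, so the choice receives precisely its weight in \eqref{eq:W}. Therefore $W_\sigma(i)=[y^{[k]}]\,g_i^{-1}F_{k+1}$.

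For every $\rho\subseteq[k]$ and $r\ge0$ we have
\begin{equation}\label{eq:power}
 \Bigl(\sum_{j\in\rho}y_j\Bigr)^r=r!\sum_{B\subseteq\rho,\ |B|=r}y^B .
\end{equation}
Writing $g_i^{-1}$ as a finite geometric series now gives
\begin{equation}\label{eq:Wrho}
 W_\sigma(i)=\sum_{B\subseteq\rho(i)}(-1)^{|B|}\,|B|!\;[y^{[k]\setminus B}]F_{k+1}.
\end{equation}
This depends on $i$ only through $\rho(i)$, so we write it as $W_\sigma(\rho(i))$.

\medskip\noindent\emph{Evaluating one node.}
The product $G_t$ may have as many as $n$ factors, so we compute it through its logarithm. This is the familiar M\"obius inversion for counting injective maps (see, e.g.,~\cite{Roth}), in generating function form. Let $c_t(B)$ count the agents $a$ with $\ell(a)=t$ and $B\subseteq\rho(a)$. The series for $\log$ and $\exp$ are finite here, because $g_a-1$ is nilpotent. By \eqref{eq:power},
\[
 \Lambda_t:=\sum_{a:\,\ell(a)=t}\log g_a=\sum_{\emptyset\ne B\subseteq[k]}(-1)^{|B|-1}(|B|-1)!\,c_t(B)\,y^B,
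 \qquad G_t=\sum_{r=0}^{k}\frac{\Lambda_t^r}{r!}.
\]
One pass over the keys at $\sigma$ counts the agents with each pair $(\rho,\ell)$. From these counts, $k+1$ zeta transforms give all the $c_t(B)$. Then $O((k+1)^2)$ products in $\mathcal A_k$ give all the $G_t$ and $F_t$, and one more zeta transform evaluates \eqref{eq:Wrho} for all $\rho$. Apart from the pass over its keys, a node thus costs $2^m\poly(m)$. There are at most $3\,m!$ nodes.

\medskip\noindent\emph{Collecting the probabilities.}
By the definition of $W_\sigma$, the probability $\rsd(R)(i)(h)$ is the sum of $W_\sigma(i)$ over the nodes $\sigma$ at which $h$ heads $L(i)$. We form these sums from the leaves upwards. For each key $\kappa=(L,\rho)$ that occurs at $\sigma$, compute the vector
\[
 V_\sigma(\kappa)=W_\sigma(\rho)\,\mathbf 1_{\mathrm{head}(L)}+\sum_{\sigma x\text{ child of }\sigma}V_{\sigma x}(\kappa_x)\ \in\mathbb Q^H .
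\]
Here $\mathbf 1_h$ is the unit vector of house $h$, the key $\kappa_x$ is what $\kappa$ becomes at $\sigma x$, and the first term is omitted if $L$ is empty. At the root, the vector of the key of agent $i$ lists all his probabilities. This pass costs $\poly(m)$ for each pair of a node and a key, and writing the output costs $O(|R|)$.

The total time is $O(|R|+m!\,2^m\poly(m))$. As $m!\,2^m\le \mathrm e\sqrt m\,(2/\mathrm e)^m m^m$ and $2<\mathrm e$, it is $O(|R|+m^m)$.

Finally, the numbers stay short. The $\Lambda_t^r$ and $G_t$ have integer coefficients. In any nonzero term of the expansion of \eqref{eq:F}, the successive denominators are strictly decreasing elements of $[n]$, because $|J_t|-|J_{t-1}|\le n_t-n_{t+1}$. So all computed values are multiples of $1/n!$. Their absolute values are $n^{O(m)}$, and hence they have $O(n\log n)$ bits.
\end{proof}

In Example~\ref{ex:assign}, the node $\sigma=(a)$ has $n_1=3$, $n_2=2$ and $F_1=(1+y_1)/3$. Then $g_3^{-1}F_2=(1+y_1)(\frac13+\frac16y_1)$, and the coefficient of $y_1$ is $\frac12$, as it should be.

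One might hope to replace the orders of the houses by subsets, as in Theorem~\ref{thm:voting}. The next theorem rules this out under ETH.

\begin{theorem}\label{thm:houseslb}
Even for complete lists, a single probability $\rsd(R)(i)(h)$ cannot be computed
\begin{enumerate}
\item[(a)] in time $m^{(1-\eps)m}\poly(|R|)$ for any $\eps\in(0,1)$, assuming SETH;
\item[(b)] in time $m^{o(m)}\poly(|R|)$, assuming ETH.
\end{enumerate}
\end{theorem}

The proof stores a truth assignment in the order in which the houses disappear. To test the assignment, we regard the number of favourable orders as a polynomial in the numbers of agents of each type, and extract a single coefficient. Encoding assignments by permutations is familiar from Lokshtanov, Marx and Saurabh~\cite{LMS}. Interpolation over a number of clones is a standard tool in counting reductions, used for RSD in~\cite{ABB} and with falling factorials in~\cite{CDR}. We write $(d)_r=d(d-1)\cdots(d-r+1)$.

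\begin{proof}
Fix integers $c\ge q\ge3$. Let $\varphi$ be a $q$-CNF formula with $\nu$ variables and no repeated clauses. Asymptotic notation in this proof refers to $\nu\to\infty$ with $c$ and $q$ fixed.

\medskip\noindent\emph{Encoding the formula.}
Split the variables into $c$ blocks of size at most $\lceil\nu/c\rceil$. Call a $q$-element subset of $[c]$ a \emph{group}, and let $s=\binom cq$ be the number of groups. For each clause there is a group whose blocks contain all its variables. Let $k$ be the least positive integer with $(k/\mathrm e)^{ks}\ge2^{\lceil\nu/c\rceil}$. Then
\begin{equation}\label{eq:k}
 ks\log_2k=(1+o(1))\,\nu/c\qquad\text{and}\qquad ks=o(\nu).
\end{equation}
For each block $\beta$ take a set $X_\beta$ of $ks$ houses. A labelling $X_\beta\to[k]$ is \emph{balanced} if it uses each label $s$ times. There are $(ks)!/(s!)^k\ge(k/\mathrm e)^{ks}$ balanced labellings. We can therefore fix a map from them onto the truth assignments of block $\beta$, and we say that a labelling \emph{encodes} its image.

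For a group $g$ let $X_g=\bigcup_{\beta\in g}X_\beta$. Define $f_g\colon\mathbb Z^{X_g}\to\{0,1\}$ by setting $f_g(\lambda)=1$ exactly when two conditions hold: $\lambda$ restricts to a balanced labelling of each $X_\beta$ with $\beta\in g$, and the encoded assignments satisfy all clauses whose variables lie in the blocks of $g$. For $\lambda\in[k]^{X_g}$ put
\[
 w_g(\lambda)=\sum_{Y\subseteq X_g}(-1)^{|Y|}f_g(\lambda+\mathbf 1_Y),
\]
where $\mathbf 1_Y$ is the indicator vector of $Y$. Then $|w_g(\lambda)|\le2^{qks}$. Since $f_g$ vanishes outside $[k]^{X_g}$, telescoping in each coordinate gives
\begin{equation}\label{eq:tele}
 \sum_{\lambda\in[k]^{X_g}:\ \lambda\ge\iota}w_g(\lambda)=f_g(\iota)\qquad\text{for all }\iota\in[k]^{X_g},
\end{equation}
where $\ge$ is taken coordinatewise.

\medskip\noindent\emph{The instances.}
The houses are those of $X=\bigcup_\beta X_\beta$, together with $k$ \emph{probes} $z_{g,1},\dots,z_{g,k}$ for each group $g$, and one more house $h$. Thus $m=(c+1)ks+1$. There is a type for each $x\in X$, and a type for each pair of a group $g$ and a labelling $\lambda\in[k]^{X_g}$. Their lists are
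\begin{align*}
 x:&\quad x,\ h,\ \dots\\
 (g,\lambda):&\quad \lambda^{-1}(1),\ z_{g,1},\ \lambda^{-1}(2),\ z_{g,2},\ \dots,\ \lambda^{-1}(k),\ z_{g,k},\ h,\ \dots
\end{align*}
Each set is listed in an arbitrary order, and all other houses follow $h$. Take $d_j$ agents of each type $j$, and one further agent $i$ whose complete list ends with $h$.

Agent $i$ gets $h$ exactly when he is in position $m$ and the agents before him take all of $H\setminus\{h\}$. Define a \emph{run} to be a sequence of $m-1$ types such that agents of these types, picking in this order, take all of $H\setminus\{h\}$. Let $r_j$ be the number of occurrences of type $j$ in a run. For $n\ge m$ we then have
\begin{equation}\label{eq:Q}
 (n)_m\cdot\rsd(R)(i)(h)=Q(\vec d\,),\qquad\text{where}\quad Q(\vec d\,)=\sum_{\text{runs}}\ \prod_j(d_j)_{r_j}.
\end{equation}
The set of runs does not depend on $\vec d$, so $Q$ is a polynomial of degree at most $m-1$. Let $P(y,u,v)$ be the polynomial obtained from $Q$ by substituting
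\[
 d_x=y+v,\qquad d_{(g,\lambda)}=u\,w_g(\lambda)+v .
\]
Let $\Gamma$ be the coefficient of $y^{|X|}u^s$ in $P(y,u,0)$. We show that $\Gamma\ne0$ if and only if $\varphi$ is satisfiable.

\medskip\noindent\emph{The coefficient.}
In a run, a type takes only houses that it ranks above $h$. In particular $r_x\le1$ for $x\in X$. A run can therefore contribute to $\Gamma$ only if every $x\in X$ is taken by type $x$. The types $(g,\cdot)$ then take exactly the $k$ probes of $g$.

Every type $(g,\lambda)$ that occurs in the run contributes a factor divisible by $u$, and at least one occurs for each of the $s$ groups. So in a contributing run, each group $g$ has a single type $(g,\lambda_g)$ that takes all its probes. The coefficient of $u$ in $(uw)_k$ is $(-1)^{k-1}(k-1)!\,w$. Such a run thus contributes $\theta\prod_gw_g(\lambda_g)$, where $\theta=((-1)^{k-1}(k-1)!)^s\ne0$.

A run of this form is specified by the labellings $\lambda_g$ and the order $\sigma$ in which the houses of $H\setminus\{h\}$ are taken. Call $\sigma$ \emph{proper} if, for every $g$, the probes $z_{g,1},\dots,z_{g,k}$ appear in this order and all of $X_g$ precedes $z_{g,k}$. For a proper $\sigma$ and $x\in X_g$, let $\iota_g^\sigma(x)$ be the least $t$ such that $x$ precedes $z_{g,t}$.

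Type $x$ takes $x$ whenever it is free. Type $(g,\lambda)$ takes a free probe $z_{g,t}$ exactly when the earlier probes of $g$ and all $x\in X_g$ with $\lambda(x)\le t$ are gone. Hence $\sigma$ and the $\lambda_g$ specify a run if and only if $\sigma$ is proper and $\lambda_g\ge\iota_g^\sigma$ for every $g$. Summing over the $\lambda_g$ with \eqref{eq:tele}, we obtain
\[
 \Gamma=\theta\sum_{\sigma\text{ proper}}\ \prod_gf_g(\iota^\sigma_g).
\]
Every term of this sum is $0$ or $1$.

Suppose that the term of $\sigma$ is $1$. For $\beta\in g$, the restriction of $\iota_g^\sigma$ to $X_\beta$ is balanced and is nondecreasing along $\sigma$. It must give label $1$ to the first $s$ houses of $X_\beta$, label $2$ to the next $s$, and so on. It is therefore the same for all groups $g$ containing $\beta$. These common labellings encode one truth assignment, and it satisfies every clause.

Conversely, given a satisfying assignment, choose balanced labellings of the $X_\beta$ that encode it. Let $\sigma$ list, for $t=1,\dots,k$ in turn, the houses of $X$ with label $t$ and then the probes $z_{g,t}$ of all groups. This order is proper, and each $\iota^\sigma_g$ agrees with the chosen labellings. So the term of $\sigma$ is $1$.

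\medskip\noindent\emph{The cost of the reduction.}
Let $v_0=m(2^{qks}+1)$. For $y,u\in[m]$ and $v\in\{v_0+1,\dots,v_0+m\}$, every $d_j$ is an integer between $m$ and $2^{o(\nu)}$. Each of these $m^3$ points thus defines a valid instance, and by \eqref{eq:Q} one RSD probability gives the value of $P$ at that point. Since $P$ has degree less than $m$ in each variable, interpolation recovers $P$, and hence $\Gamma$, in time $\poly(\nu)$.

There are $|X|+sk^{qks}$ types. By \eqref{eq:k}, each instance has size at most $2^{(q/c+o(1))\nu}$, and the encodings, the weights and the instances can all be computed within this time bound. Also by \eqref{eq:k}, $m\log_2m=(1+1/c+o(1))\nu$.

An algorithm with running time $O(m^{(1-\eps)m}|R|^\gamma)$, where $\gamma\ge1$, would therefore solve $q$-SAT in time
\[
 2^{\left((1-\eps)(1+1/c)+\gamma q/c+o(1)\right)\nu}.
\]
For every $q$, a large enough $c$ makes this $O(2^{(1-\eps/2)\nu})$, which proves (a). An algorithm with running time $m^{o(m)}|R|^\gamma$ would solve 3-SAT in time $2^{(3\gamma/c+o(1))\nu}$ for every $c\ge3$, which proves (b).
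\end{proof}

We now turn to the number $T$ of agent types, and write $d_j$ for the number of agents of type $j$. The set of houses taken so far is always a union of prefixes of the lists, a fact used in both~\cite{AM} and~\cite{FG}. Counting these unions more closely improves \eqref{eq:old}.

\begin{theorem}\label{thm:types}
The probabilities $\rsd(R)(i)(h)$, for all $i\in N$ and $h\in H$, can be computed in total time $O\bigl(|R|+T\binom{m+T}{T}^2\bigr)$.
\end{theorem}

\begin{proof}
Let $K=\binom{m+T}{T}$, the number of vectors in $\mathbb Z_{\ge0}^T$ with sum at most $m$. Call $S\subseteq H$ \emph{closed} if $S=S_1\cup\dots\cup S_T$, where $S_j$ is a prefix of the list of type $j$. The empty set is closed, and a pick turns a closed set of taken houses into a closed set.

Put $c_j=|S_j\setminus(S_1\cup\dots\cup S_{j-1})|$. The set $S_1\cup\dots\cup S_j$ arises from $S_1\cup\dots\cup S_{j-1}$ by adding the first $c_j$ houses on list $j$ that it lacks. So $(c_1,\dots,c_T)$ determines $S$, and there are at most $K$ closed sets.

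Describe the state after each pick by $(S,\vec r\,)$, where $S$ is the set of taken houses and $r_j$ is the number of picks made by type $j$. Let $E(S)$ be the set of types that accept a house outside $S$. By Lemma~\ref{lem:pick}, the next pick is made by type $j\in E(S)$ with probability
\[
 \frac{d_j-r_j}{\sum_{j'\in E(S)}(d_{j'}-r_{j'})},
\]
and the process stops if the denominator is $0$. Starting from $(\emptyset,\vec0\,)$, we propagate the probabilities of the states in order of increasing $|S|$. Along the way we add up, for each $j$ and $h$, the probability that type $j$ takes $h$. By symmetry, dividing by $d_j$ gives the probability for each agent of that type.

The types are found in time $O(|R|)$. Using tries, we tabulate the closed sets and their successors in time $O(KTm)$, and the vectors $\vec r$ and their successors in time $O(KT^2)$. After that, each of the at most $K^2$ states takes time $O(T)$. The bound follows because $m,T\le K$.
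\end{proof}

For $m\ge2$ we have $\binom{m+T}{T}\le(m+1)m^{T-1}$, so this bound is smaller than \eqref{eq:old}. Since $\binom{m+T}{T}\le2^{m+T}$, it is single-exponential in $m$ whenever $T=O(m)$. For fixed $T$ it is a polynomial whose degree is linear in $T$. Under ETH such growth cannot be avoided.

\begin{theorem}\label{thm:typeslb}
Deciding whether $\rsd(R)(i)(h)>0$ is \textup{W[1]}-hard for the parameter $T$, even if $n=m$ and all lists are complete. Under ETH it cannot be decided in time $f(T)\,|R|^{o(T)}$ for any computable $f$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicoloured Independent Set}. The input is a graph with edge set $E$ and vertex classes $V_j=\{v_{j,1},\dots,v_{j,p}\}$ for $j\in[k]$, with no edge inside a class. The question is whether some independent set contains one vertex from each class. This problem is W[1]-hard for $k$, and under ETH it has no algorithm with running time $f(k)\,p^{o(k)}$ \cite[Chapters~13 and~14]{book}.

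Put $w=|E|+1$ and $d=pw-1$. The houses are $h$, a house $z_e$ for each edge $e$, a \emph{block} $B_v$ of $w$ houses for each vertex $v$, and a \emph{pool} $C_j$ of $d$ houses for each class $j$. The \emph{segment} $S_v$ lists $B_v$ and then the houses $z_e$ of the edges at $v$. Segments of the same class are pairwise disjoint. For each class $j$ there are $d$ agents of each of the two types
\begin{align*}
 j^+:&\quad C_j,\ S_{v_{j,1}},\ S_{v_{j,2}},\ \dots,\ S_{v_{j,p}},\ h,\ \dots\\
 j^-:&\quad C_j,\ S_{v_{j,p}},\ S_{v_{j,p-1}},\ \dots,\ S_{v_{j,1}},\ h,\ \dots
\end{align*}
Agent $i$ lists all the houses $z_e$ and then $h$. Finally, $|E|+k$ identical agents list $h$ first. Each type's list is completed arbitrarily. Then $n=m=1+|E|+k(2d+1)$ and $T\le2k+2$. It remains to show that $i$ gets $h$ under some order exactly when the required independent set exists.

Suppose that $i$ gets $h$, and consider the moment of his turn. Every earlier agent has taken a house that he ranks above $h$. Hence only the $2d$ agents of types $j^+$ and $j^-$ can have taken houses from $C_j$ or from the blocks of $V_j$, and they take from these blocks only after $C_j$ is empty. The pool and the blocks together have $d+pw=2d+1$ houses. So for each $j$, some vertex $u_j\in V_j$ still has a free house in its block. On the other hand, every $z_e$ is gone. The agent who took $z_e$ found it in the segment of an endpoint $v$ of $e$, so $B_v$ is exhausted. No edge therefore has both endpoints in $\{u_1,\dots,u_k\}$.

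Conversely, let the vertices $u_j=v_{j,t_j}$ be independent. We construct an order by treating the classes one at a time. When class $j$ begins, let $\alpha$ be the number of free houses in the segments $S_{v_{j,t}}$ with $t<t_j$, and let $\beta$ be the number in those with $t>t_j$. Then
\[
 \alpha+\beta\le(p-1)w+|E|=d .
\]
First call $d-\alpha$ agents of type $j^+$ and $\alpha$ agents of type $j^-$. They take exactly the pool $C_j$. Then call $\alpha$ agents of type $j^+$ and $\beta$ agents of type $j^-$. They take exactly the free houses in the segments of $V_j\setminus\{u_j\}$. At most $d$ agents of either type are used.

Every edge has an endpoint outside $\{u_1,\dots,u_k\}$. So after the last class all the $z_e$ are gone, while $h$ is still free. If $i$ is called next, he gets $h$.
\end{proof}

\begin{corollary}
Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm that is FPT in $T$ computes $\rsd(R)(i)(h)$, or approximates it within any multiplicative factor.
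\end{corollary}

\begin{proof}
A multiplicative approximation reveals whether the probability is zero.
\end{proof}

\section{Conclusions}

\begin{table}[h]
\centering
\small
\begin{tabular}{lllll}
\toprule
Setting & Parameter & Bound in \cite{AM} & New bound & Ruled out\\
\midrule
Voting & alternatives & $3^m2^{3^m}$ & $2^m$ (Cor.~\ref{cor:voting}) & $(2-\eps)^m$ (SETH, Thm.~\ref{thm:votinglb})\\
Voting & agent types & $2^T$ & unchanged & $(2-\eps)^T$ (SETH, Thm.~\ref{thm:votinglb})\\
\midrule
Assignment & houses & $m^{m^m}$ & $m^m$ (Thm.~\ref{thm:houses}) & $m^{(1-\eps)m}$ (SETH, Thm.~\ref{thm:houseslb})\\
Assignment & agent types & $\binom{m+T}{T}m^{T}$ & $\binom{m+T}{T}^2$ (Thm.~\ref{thm:types}) & $f(T)\,m^{o(T)}$ (ETH, Thm.~\ref{thm:typeslb})\\
\bottomrule
\end{tabular}
\caption{The time needed to compute RSD probabilities, with factors $\poly(|R|)$ omitted.}
\label{tab:summary}
\end{table}

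Table~\ref{tab:summary} collects the results. Under SETH, the exponents in the bounds $2^m$ for voting and $m^m$ for assignment cannot be improved by any constant factor. The number of agent types separates the two settings: voting is FPT for this parameter, while assignment is W[1]-hard.

Two questions about assignment remain. For fixed $T$ our algorithm has degree $2T$ in $m$, and Theorem~\ref{thm:typeslb} does not determine the best constant in front of $T$. Also, the instances in Theorem~\ref{thm:houseslb} have a number of agents that is superpolynomial in $m$. We do not know whether time $2^{O(m)}$ suffices when $n$ is polynomial in $m$.

\end{document}
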